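\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=0.75]{geometry}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Loss}{\operatorname{Loss}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}

\title{Bounded mean dimension and dimension-free quasi-Monte Carlo gains for log-concave Gibbs samplers with Gaussian data augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quasi-Monte Carlo (QMC) inputs improve Gibbs samplers in experiments with hundreds of dimensions, where the available error bounds say nothing. We consider two-block Gibbs samplers for a Gaussian latent regression with known noise variance, a Gaussian or flat prior, and an arbitrary log-concave likelihood. The class contains the probit sampler with inversion for every design with a proper posterior. With a flow map in place of inversion, it contains the proximal sampler of every log-concave density. We prove that the stationary estimate of the posterior mean, measured in the norm of the complete-data precision, has mean dimension bounded by a universal constant. The bound does not depend on the dimension, the data, the run length or the mixing time. We also prove that, from a warm start, common random numbers couple the chain at the rate of its spectral gap, up to a universal factor. These results give exactly unbiased QMC estimators that are more efficient than standard Gibbs sampling in every dimension. Latin hypercube inputs on a dimension-free number of chains remove nearly a quarter of the work-normalized variance or more. Orthogonal arrays of strength $q$, on polynomially many chains for fixed $q$, leave a fraction $O(1/q)$.
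\end{abstract}

\section{Introduction}

Posterior expectations are commonly computed by Markov chain Monte Carlo (MCMC). The resulting averages are biased by the starting point, and their error decreases only as the inverse square root of the run length. Couplings remove the first defect \cite{GR,JOA,Kahale}. Markov chain quasi-Monte Carlo (MCQMC) attacks the second by replacing the independent and identically distributed (IID) inputs with more evenly distributed ones \cite{OT,CDO}.

Du and He \cite{DH} combined the two ideas for Gibbs samplers, and observed large gains in high dimension. For a probit model with $761$ inputs per iteration, the root mean square error of the posterior mean fell by factors between $27$ and $103$. In all their experiments QMC inputs helped, whatever the dimension. They did not prove this, and they noted that their coupling carries no guarantee of succeeding in a reasonable time.

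Existing theory does not reach this regime. The rates of Chen \cite{Chen} and Liu \cite{Liu} require a strict contraction and deteriorate with the dimension. The bounds of Dick, Rudolf and Zhu \cite{DRZ} are existence results, and those of Du, Dick, Pan and Zhu \cite{DDPZ} concern a fixed horizon. See Owen \cite{Owen26} for a recent survey. Papp and Power \cite{PP} bound the efficiency of unbiased MCMC in terms of an assumed contraction rate. For the probit sampler, Qin and Hobert \cite{QH} prove contraction in particular regimes, and Ascolani and Zanella \cite{AZ} bound the mixing time by other means.

For ordinary integrals, the accepted explanation of the success of QMC in high dimension is that the integrand is dominated by interactions among few inputs \cite{CMO}. The mean dimension \cite{LO} quantifies this, and it is known to stay bounded for some special integrands, such as Lipschitz ridge functions \cite{HO}. A slowly mixing Gibbs sampler looks like the opposite case. Each state is a long composition of nonlinear maps, and each map mixes all the coordinates. We show that for Gaussian data augmentation, defined in Section \ref{sec:gibbs}, log-concavity alone keeps the mean dimension bounded.

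Our results concern the posterior mean, with error measured in the norm of the complete-data precision. Theorem \ref{thm:md} bounds the mean dimension of the stationary average by a universal constant. Proposition \ref{pro:jac} shows that chains driven by common inputs merge at the rate of the spectral gap, up to a universal factor, although no strict contraction is assumed. Theorem \ref{thm:loss} turns these facts into exactly unbiased estimators whose gain over standard MCMC is uniform over the whole class and can be made arbitrarily large. None of this requires strong convexity, a condition on the design, or closeness of the posterior to a Gaussian. We know of no earlier guarantee for MCQMC with this uniformity.

The proofs use tools from convex geometry: stochastic localization \cite{Eldan}, its combination with Bochner's formula \cite{K23}, and the counting of large eigenvalues of the covariance process \cite{Guan,KL}. Klartag and Lehec \cite{KL} analyze a different product of random matrices in their proof of the thin-shell conjecture. The main new step is a weak Poincar\'e inequality, in the sense of \cite{RW}, for matrix-valued functions (Lemma \ref{lem:weak}). Its remainder is the number of slow directions, and it applies to the Jacobian of the sampler.

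Section \ref{sec:back} gives the background, and Section \ref{sec:method} defines the estimator. Section \ref{sec:theory} states and proves the results. Section \ref{sec:ex} describes the models covered, and Section \ref{sec:conc} discusses limitations.

\section{Background}\label{sec:back}

We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors, and $\|\cdot\|$ for the operator norm. For a random vector or matrix, $\Var F=E|F-EF|^2$. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

\subsection{Quasi-Monte Carlo and mean dimension}

A square integrable function $F$ of independent uniform inputs has an orthogonal ANOVA decomposition $F=EF+\sum_{u\neq\emptyset}F_u$, where $F_u$ depends only on the inputs in the finite set $u$. With $\sigma_u^2(F)=E|F_u|^2$, the \emph{mean dimension} of $F$ is
\[
\frac{1}{\Var F}\sum_{u\ne\emptyset}|u|\,\sigma_u^2(F).
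\]
The sum equals the total, over the inputs, of the expected variance of $F$ given all other inputs \cite{LO}. Write the inputs as $\Phi(g_j)$, where $\Phi$ is the standard normal CDF. If $F$ is a Lipschitz function of finitely many $g_j$, the Gaussian Poincar\'e inequality gives
\begin{equation}\label{eq:infl}
\sum_{u\ne\emptyset}|u|\,\sigma_u^2(F)\le E|\nabla_gF|^2.
\end{equation}

\subsection{Log-concave distributions}

We use the following known facts. Linear images of log-concave laws are log-concave. If a density is $e^{-t|z|^2/2}$ times a log-concave function, its Poincar\'e constant is at most $1/t$ and its covariance is at most $I/t$ \cite{BL}. A log-concave law on $\R^p$ with covariance $S$ has Poincar\'e constant at most $C\log(2p)\|S\|$ \cite{K23}. A log-concave density on the line with supremum $h$ has Poincar\'e constant, and hence variance, at most $C/h^2$ \cite{Bobkov}.

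We also need a sharp form of the thin-shell theorem of \cite{KL}.

\begin{lemma}\label{lem:shell}
Let $Y$ be a centered log-concave vector in $\R^p$ with covariance $S$.
\begin{itemize}
\item[(i)] For every Lipschitz $C^1$ map $g:\R^p\to\R^p$,
$E\langle Y,g(Y)\rangle\le\big(2\tr S^2\cdot E|\nabla g(Y)|^2\big)^{1/2}$.
\item[(ii)] If $S=I$, then $\sum_{j,l}(E\,Y_iY_jY_l)^2\le8$ for each $i$.
\end{itemize}
\end{lemma}

Neither this lemma nor its proof is ours. We attribute them to 2026 preprints of Chen and Klartag \cite{CK} and Letwin \cite{Letwin}. As we quote those from memory, Appendix \ref{app} gives the proof.

\subsection{Gibbs samplers with Gaussian data augmentation}\label{sec:gibbs}

Let $D\in\R^{n\times p}$ be a design matrix, $Q_0\succeq0$ a prior precision, and $\ell$ the likelihood of a latent vector $z\in\R^n$. The joint posterior density is proportional to
\begin{equation}\label{eq:model}
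\exp\big(-\tfrac12\beta^\top Q_0\beta-\tfrac12|z-D\beta|^2\big)\,\ell(z).
\end{equation}
A nonzero prior mean can be removed by translation.

\begin{assumption}\label{ass:model}
The function $\ell$ is log-concave, $M=D^\top D+Q_0$ is invertible, and the integral of \eqref{eq:model} is finite and positive.
\end{assumption}

We work with $x=M^{1/2}\beta$, so that squared error is measured by $|x|^2=|D\beta|^2+\beta^\top Q_0\beta$. Put $K=DM^{-1/2}$, which satisfies $\|K\|\le1$. For $t\geq1$ and $\theta\in\R^n$, let
\[
\nu_{t,\theta}(dz)\propto e^{\langle\theta,z\rangle-t|z|^2/2}\ell(z)\,dz,
\]
and let $m(t,\theta)$ be its mean. The full conditionals are $z\mid x\sim\nu_{1,Kx}$ and $x\mid z\sim\mathcal N(Y,I)$, where $Y=K^\top z$. The law of $Y$ is log-concave, because \eqref{eq:model} is. The marginal $\pi=e^{-V}$ of $x$ is smooth, and
\begin{equation}\label{eq:H}
H(x):=\nabla^2V(x)=I-\Cov(Y\mid x),\qquad 0\preceq H\preceq I.
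\end{equation}
Let $\mu$ be the mean of $\pi$. Its covariance is $\Sigma=I+\Cov Y$, with eigenvalues $\lambda_1,\dots,\lambda_p\ge1$.

The mean dimension depends on how $z$ is generated. When $\ell(z)=\prod_i\ell_i(z_i)$, we use coordinatewise inversion, as in \cite{DH}. In general we use the flow map of Kim and Milman \cite{KM}, in the form
\begin{equation}\label{eq:flow}
\psi(\theta,\zeta)=\lim_{r\to\infty}\frac{v(r)}r,\qquad v'(r)=m\big(1+r^2,\theta+rv(r)\big),\quad v(0)=\zeta.
\end{equation}
Lemma \ref{lem:gen} shows that this is a valid generator and that it reduces to inversion in the product case. One iteration consumes $d=n+p$ uniform inputs $U_t$:
\begin{equation}\label{eq:update}
X_t=\phi(X_{t-1},g_t)=K^\top\psi(KX_{t-1},\zeta_t)+\xi_t,\qquad g_t=(\zeta_t,\xi_t)=\Phi^{-1}(U_t).
\end{equation}
Using a Cholesky factor in the Gaussian step only rotates $\xi_t$, which affects none of our bounds.

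The transition operator $P$ is self-adjoint and positive on $L^2(\pi)$, and
\begin{equation}\label{eq:dir}
\langle f,(I-P)f\rangle_\pi=E\Var(f(X)\mid z).
\end{equation}
The \emph{relaxation time} $T$ is the reciprocal of its spectral gap.

\subsection{Efficiency of unbiased estimators}

Let $(X_t,U_t)_{t\in\mathbb Z}$ be the stationary chain with IID inputs, and put
\[
\bar X_N=\frac1N\sum_{t=1}^NX_t,\qquad V_\infty=\lim_{N\to\infty}N\Var\bar X_N.
\]
We count cost in evaluations of $\phi$. As in \cite{JOA,DH}, an unbiased estimator $\hat\mu$ is judged by its loss of efficiency,
\[
\Loss(\hat\mu)=\frac{E[\mathrm{cost}]\cdot\Var\hat\mu}{V_\infty}.
\]
A value below one means that $\hat\mu$ beats a long standard run, even when the burn-in of that run is free.

\section{An unbiased quasi-Monte Carlo estimator}\label{sec:method}

Du and He place dependent inputs along one trajectory. The law of $X_t$ depends on the joint law of its inputs, so we do not rely on their unbiasedness argument. We place the dependence across chains, and each chain sees exactly IID inputs. The inputs form a randomized orthogonal array \cite{Bush,Owen92} of strength $q$, which is a Latin hypercube when $q=1$. The bias correction is a single-term estimator with common random numbers, as in \cite{GR,Kahale}.

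For a starting point $x$ and inputs $g$ for $k+N$ steps, let $F_k(x,g)$ be the average of the last $N$ states.

\begin{algorithm}[ht]
\caption{Unbiased QMC estimator of $\mu$}\label{alg}
\begin{algorithmic}[1]
\STATE Fix $k,N,q\ge1$, $\eta\in(0,1]$, an initial law $\pi_0$ and a prime $b$. Put $\bar d=(k+N)d$ and $R=b^q$. If $q\ge2$, require $b\ge\bar d$.
\STATE For $j=1,\dots,\bar d$, draw $\alpha_j\in\mathbb F_b\setminus\{0\}$ and $\delta_j\in\mathbb F_b$, uniformly and independently.
\FOR{each of the $R$ polynomials $a$ over $\mathbb F_b$ of degree less than $q$, with fresh randomness}
\STATE Let $c_j=\alpha_ja(j)+\delta_j \bmod b$. Draw $u_j$ uniformly in $(c_j/b,(c_j+1)/b)$ for each $j$, and set $g=\Phi^{-1}(u)$.
\STATE Draw $x\sim\pi_0$ and set $F^a=F_k(x,g)$.
\STATE Draw $L$ with $\mathbb P(L=0)=1-\eta$ and $\mathbb P(L=j)=\eta2^{-j}$ for $j\ge1$. If $L=0$, set $\mathrm{BC}^a=0$.
\STATE If $L\ge1$, draw $x'\sim\pi_0P^k$, $x''\sim\pi_0$ and IID inputs $g'$, and set
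\[\mathrm{BC}^a=\eta^{-1}2^L\{F_{Lk}(x',g')-F_{Lk}(x'',g')\}.\]
\ENDFOR
\STATE Return $\hat\mu=R^{-1}\sum_a(F^a+\mathrm{BC}^a)$.
\end{algorithmic}
\end{algorithm}

After step 2 the $R$ chains run in parallel without communication, and their costs have geometric tails.

The next lemma describes the effect of the array. Let $F$ be a square integrable function of $u$, and possibly of an extra variable drawn independently for each chain. Let $F^\circ$ be its conditional expectation given the cells $(c_j)$.

\begin{lemma}\label{lem:array}
Each chain has IID uniform inputs. With $\gamma=(b/(b-1))^q$, the average $\hat F$ of $F$ over the $R$ chains satisfies
\[
R\Var\hat F\le E|F-F^\circ|^2+\gamma\sum_{|u|>q}\sigma_u^2(F^\circ)\le\gamma\Big(\Var F-\sum_{1\le|u|\le q}\sigma_u^2(F^\circ)\Big).
\]
If $F$ is a Lipschitz function of $g$ alone, then $E|F-F^\circ|^2\le C\,E|\nabla_gF|^2/\log b$. For a single coordinate, $E(g_j-g_j^\circ)^2\le C/b$.
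\end{lemma}

\begin{proof}
The shifts $\delta_j$ give the first claim. Given all the cells the chains are independent, and this contributes $E|F-F^\circ|^2/R$ to the variance.

Expand $F^\circ$ in the characters of $\mathbb F_b^{\bar d}$, with coefficients $f_h$. A character has average of modulus one over the chains if
\begin{equation}\label{eq:dual}
\sum_j\alpha_jh_j\,j^{\,l}=0\quad\text{for } l=0,\dots,q-1,
\end{equation}
and average zero otherwise. The shifts make distinct characters uncorrelated. So the remaining variance is $\sum_{h\ne0}|f_h|^2\,\mathbb P(\text{\eqref{eq:dual} holds})$. Any $q$ columns of this Vandermonde system are independent. The probability is therefore zero when $h\neq0$ has at most $q$ nonzero entries. Otherwise it is at most $(b-1)^{-q}$, as one sees by fixing all but $q$ of the relevant multipliers. Since $\sigma_u^2(F^\circ)$ is the sum of $|f_h|^2$ over $h$ with support $u$, the display follows.

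For $0<y\le1/2$ we have $\Phi'(\Phi^{-1}(y))\ge cy\sqrt{\log(1/y)}$. So the normal density conditioned on the $i$th cell from the nearer end has supremum at least $c\max(i,\sqrt{\log b})$. Its Poincar\'e constant and variance are at most $C/\max(i^2,\log b)$. Tensorizing gives the gradient bound, and averaging over $i$ gives the last claim.
\end{proof}

\section{Convergence analysis}\label{sec:theory}

\begin{theorem}\label{thm:md}
Under Assumption \ref{ass:model}, with the update function \eqref{eq:update}, the stationary average $\bar X_N$ is almost surely a function of the inputs $(U_t)_{t\le N}$. There is a universal constant $C$ such that its mean dimension is at most $C$, for all $n$, $p$, $D$, $Q_0$, $\ell$ and $N\ge1$.
\end{theorem}

For the estimator we need a condition on the initial law.

\begin{assumption}\label{ass:start}
There is $\kappa<\infty$ with $\pi_0\le\kappa\pi$.
\end{assumption}

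Such a law always exists. If $x_*$ is a mode of $\pi$, then $V(x)\le V(x_*)+|x-x_*|^2/2$. Also $V(x_*)$ is at most the entropy of $\pi$, and hence at most that of $\mathcal N(\mu,\Sigma)$. So $\pi_0=\mathcal N(x_*,I)$ satisfies the assumption with $\kappa=(e\|\Sigma\|)^{p/2}$. Only $\log\kappa$ enters below.

\begin{theorem}\label{thm:loss}
Under Assumptions \ref{ass:model} and \ref{ass:start}, Algorithm \ref{alg} returns an unbiased estimator of $\mu$, at expected cost at most $(1+6\eta)R(k+N)$. Suppose that
\begin{equation}\label{eq:k}
160\,T\log(2\kappa TN/\eta^2)\le k\le\eta N.
\end{equation}
\begin{itemize}
\item[(a)] If $q=1$, then for every prime $b$, $\ \Loss(\hat\mu)\le\frac34+C(\eta+b^{-1/2})$.
\item[(b)] If $q\ge1$ and $b\ge\max(e^q,\bar d)$, then $\Loss(\hat\mu)\le C(q^{-1}+\eta)$.
\end{itemize}
\end{theorem}

Condition \eqref{eq:k} can be met with $N=O(T\eta^{-1}\log(2\kappa T/\eta))$. In (a) the number of chains need not depend on the model. In (b), with $\eta=1/q$ and $q$ fixed, the total cost is polynomial in $n$, $p$, $T$ and $\log\kappa$.

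Both theorems follow from a bound on the Jacobians of the stationary chain. Put
\[
J_t=\partial_x\phi(X_{t-1},g_t),\qquad J_{s,t}=J_t\cdots J_{s+1},\qquad J_{t,t}=I,
\]
and define
\[
\omega(y)=\min(y^3,y^{1/2}),\qquad\Omega(t)=\sum_{i=1}^p\omega(\lambda_i/t).
\]

\begin{proposition}\label{pro:jac}
Under Assumption \ref{ass:model}, for all $t\ge1$,
\[
E|J_{0,t}|^2\le2p\,e^{-t/(160T)}\qquad\text{and}\qquad E|J_{0,t}|^2\le C\,\Omega(t).
\]
\end{proposition}

The first bound controls the coupling. The second says, in aggregate, that a direction of posterior variance $\lambda_i$ is remembered for about $\lambda_i$ steps, as it would be for a Gaussian posterior. The first bound cannot give Theorem \ref{thm:md}, since $T$ reflects only the slowest direction.

\subsection{The update function and the variance}

\begin{lemma}\label{lem:gen}
The limit in \eqref{eq:flow} exists, and $\psi(\theta,\zeta)\sim\nu_{1,\theta}$ when $\zeta\sim\mathcal N(0,I)$. If $\ell$ is a product, $\psi$ is coordinatewise inversion. The map $\phi$ is Lipschitz. With $J=\partial_x\phi(x,g)$ and $g$ standard normal, we have almost everywhere
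\begin{equation}\label{eq:gen}
\|J\|\le1,\qquad\|\partial_g\phi\|^2\le2,\qquad E[J\mid x]=I-H(x),\qquad E[J^\top J\mid x]\preceq I-\tfrac23H(x).
\end{equation}
\end{lemma}

\begin{proof}
Let $Z\sim\nu_{1,\theta}$ and $G\sim\mathcal N(0,I)$ be independent. Then
\[
E[Z\mid rZ+G=v]=m(1+r^2,\theta+rv).
\]
This field is smooth, and it is Lipschitz in $v$ because $\nabla_\theta m(t,\theta)=\Cov\nu_{t,\theta}\preceq I/t$. The law of $rZ+G$ solves the corresponding continuity equation, so by uniqueness it is the law of $v(r)$. Moreover $(v/r)'=(rv'-v)/r^2$ has the law of $-E[G\mid rZ+G]/r^2$, whose $L^2$ norm is at most $\sqrt n/r^2$. Thus $v(r)/r$ converges in $L^2$ to a vector with law $\nu_{1,\theta}$.

Put $B_r=(1+r^2)\Cov\nu_{1+r^2,\theta+rv(r)}$, so that $0\preceq B_r\preceq I$. The derivatives $v_\zeta$ and $v_\theta$ of $v$ in a direction $e$ satisfy
\[
v_\zeta'=\frac{rB_rv_\zeta}{1+r^2},\quad v_\zeta(0)=e,\qquad\qquad v_\theta'=\frac{B_r(e+rv_\theta)}{1+r^2},\quad v_\theta(0)=0.
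\]
Gr\"onwall's inequality gives
\[
\frac{|v_\zeta(r)|}{\sqrt{1+r^2}}\le|e|,\qquad\frac{|v_\theta(r)|}{\sqrt{1+r^2}}\le\Xi(\theta,\zeta,e):=\int_0^\infty\frac{|B_se|}{(1+s^2)^{3/2}}\,ds\le|e|,
\]
where we used that the weight integrates to one. The maps $v(r)/r$, $r\ge1$, are therefore uniformly Lipschitz and converge pointwise. Their limit $\psi$ is $1$-Lipschitz in each argument, which gives the first two bounds in \eqref{eq:gen}. Since $\Xi$ is continuous in $\theta$, integrating along segments also gives $|Je|\le\Xi(Kx,\zeta,Ke)$ wherever $J$ exists.

If $\ell$ is a product, the equation decouples and $\psi_i$ is continuous and nondecreasing in $\zeta_i$. So it is the inversion map.

The third statement in \eqref{eq:gen} follows by differentiating $E\phi(x,g)=E[Y\mid x]$ and using \eqref{eq:H}. For the last, compare $E[Z\mid rZ+G]$ with the best linear predictor of $Z$. This gives
\[
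EB_r\preceq(1+r^2)B_0(I+r^2B_0)^{-1}\preceq I-\frac{I-B_0}{1+r^2}.
\]
Use Jensen's inequality, $B_r^2\preceq B_r$ and $\int_0^\infty(1+r^2)^{-5/2}dr=2/3$ to get
\[
E\,\Xi(\theta,\zeta,e)^2\le\tfrac13|e|^2+\tfrac23\langle B_0e,e\rangle.
\]
Now take $\theta=Kx$, replace $e$ by $Ke$, and note that $K^\top B_0K=I-H(x)$.
\end{proof}

In the stationary chain $(X_{t-1},g_t)$ has a density. So $\phi$ is almost surely differentiable there, and the chain rule applies along the trajectory.

\begin{lemma}\label{lem:var}
The Poincar\'e constant of $\pi$ is at most $T$, and $\|\Sigma\|\le T\le C\log(2p)\|\Sigma\|$. Moreover,
\[
\frac14\sum_i\min\Big(\lambda_i,\frac{\lambda_i^2}N\Big)\le\Var\bar X_N\le\frac{V_\infty}N,\qquad\tr\Sigma^2\le V_\infty\le4\tr\Sigma^2.
\]
\end{lemma}

\begin{proof}
Let $f$ be Lipschitz and put $\tilde f(y)=Ef(y+\xi)$, so that $\nabla\tilde f(y)=E[\xi f(y+\xi)]$. Bessel's inequality, the Gaussian Poincar\'e inequality and \eqref{eq:dir} give
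\begin{equation}\label{eq:sand}
E|\nabla\tilde f(Y)|^2\le\langle f,(I-P)f\rangle_\pi\le E|\nabla f(X)|^2.
\end{equation}
By the right inequality, the Poincar\'e constant of $\pi$, and hence $\|\Sigma\|$, is at most $T$. The upper bound on $T$ follows from the left inequality, the Poincar\'e inequality for $Y$, and $\Var f=E\Var(f\mid Y)+\Var\tilde f(Y)$; compare \cite{CCSW}.

Consider the centered coordinate along the $i$th eigenvector of $\Sigma$. It has variance $\lambda_i$, and its Dirichlet form \eqref{eq:dir} equals one. Its normalized spectral measure thus lies in $[0,1]$ and has mean $1-1/\lambda_i$. By Jensen's inequality, its autocovariance at lag $l$ is at least $\lambda_i(1-1/\lambda_i)^l$. This is nonnegative, and at least $\lambda_i/2$ when $l\le\lambda_i/2$. Summing proves both bounds on $\Var\bar X_N$, and also $V_\infty\ge\sum_i\lambda_i(2\lambda_i-1)\ge\tr\Sigma^2$.

For the remaining bound, let $f$ be Lipschitz with values in $\R^p$. Write $\tilde f(y)=y+h(y)$ and $S=\Cov Y$. We have $E\langle X-\mu,f(X)\rangle=E\tr\nabla\tilde f(Y)+E\langle Y-\mu,\tilde f(Y)\rangle$. By \eqref{eq:sand} and Lemma \ref{lem:shell}(i),
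\begin{align*}
2E\langle X-\mu,f(X)\rangle-\langle f,(I-P)f\rangle_\pi
&\le p+2\tr S+2E\langle Y-\mu,h(Y)\rangle-E|\nabla h(Y)|^2\\
&\le p+2\tr S+2\tr S^2\le2\tr\Sigma^2.
\end{align*}
The supremum of the left side is $\langle x-\mu,(I-P)^{-1}(x-\mu)\rangle_\pi=(V_\infty+\tr\Sigma)/2$.
\end{proof}

\subsection{A weak Poincar\'e inequality for matrix fields}

Let $X\sim\pi$, and observe $tX$ plus an independent Brownian motion at time $t$. Let $\tilde\pi_t$ be the conditional law of $X$ and $A_t$ its covariance. Then $E\tilde\pi_t=\pi$, the potential of $\tilde\pi_t$ has Hessian $H+tI$, and $A_t\preceq I/t$. This is Eldan's stochastic localization \cite{Eldan,KL}. It satisfies
\[
dA_t=\sum_l\Theta_{\cdot\cdot l}\,dW_{t,l}-A_t^2\,dt,\qquad A_0=\Sigma,
\]
where $\Theta$ is the third central moment tensor of $\tilde\pi_t$ and $W$ is a Brownian motion.

Let $\rho(s)$ be the expected number of eigenvalues of $A_s$ that are at least $1/(2s)$. It plays the role of the number of directions that are slow on the time scale $1/s$.

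\begin{lemma}\label{lem:count}
For every $s>0$, $\ \rho(s)\le C\,\Omega(1/s)$.
\end{lemma}

\begin{proof}
The proof uses only log-concavity, so replacing $X$ by $\sqrt sX$ reduces it to $s=1$. Fix a smooth increasing $\chi$ with $\chi(y)=y^3$ on $[0,1]$ and $\chi(y)=\sqrt y$ on $[4,\infty)$. Let $\chi'[y,w]$ be the divided difference of $\chi'$. For $y\ge w>0$ we claim that
\begin{equation}\label{eq:dd}
yw\,\chi'[y,w]\le C\min(1,y^3).
\end{equation}
If $y\le8$, this follows from $|\chi''(v)|\le Cv$ on $[0,8]$. If $w\ge4$, the left side is negative. If $w<4$ and $y>8$, then $\chi'[y,w]\le2\sup\chi'/y$.

Work in an eigenbasis of $A_t$, with eigenvalues $a_i$, and write $\Theta_{ijl}=(a_ia_ja_l)^{1/2}\tau_{ijl}$. The tensor $\tau$ is symmetric, and $\sum_{j,l}\tau_{ijl}^2\le8$ by Lemma \ref{lem:shell}(ii). By It\^o's formula, the drift of $\tr\chi(A_t)$ is
\[
\frac12\sum_{i,j,l}\chi'[a_i,a_j]\,a_ia_ja_l\,\tau_{ijl}^2-\sum_ia_i^2\chi'(a_i).
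\]
Put $h(y)=y\min(1,y^3)$. By \eqref{eq:dd}, the coefficient of $\tau_{ijl}^2$ is at most $C\{h(a_i)+h(a_j)+h(a_l)\}$. So the drift is at most $\sum_i\{C_1h(a_i)-a_i^2\chi'(a_i)\}$, with $C_1$ universal.

The function $C_1h(y)-y^2\chi'(y)$ is at most $C_1\chi(y)$ on $[0,1]$. It is negative for large $y$, where $y^2\chi'(y)=y^{3/2}/2$. It is therefore at most $C_2\chi(y)$ everywhere, with $C_2$ universal. Thus $e^{-C_2t}\tr\chi(A_t)$ is a nonnegative local supermartingale, and
\[
\rho(1)\le8E\tr\chi(A_1)\le8e^{C_2}\tr\chi(\Sigma)\le C\,\Omega(1).\qedhere
\]
\end{proof}

For $F:\R^p\to\R^{p\times p}$ put
\[
|F|_\pi^2=\int|F|^2d\pi,\qquad\cW(F)=\int\big\{|\nabla F|^2+\tr(F^\top HF)\big\}\,d\pi.
\]

\begin{lemma}\label{lem:weak}
Let $F$ be smooth, with bounded gradient and $\|F\|\le1$ everywhere. Then, for all $s>0$,
\[
|F|_\pi^2\le2T\,\cW(F)\qquad\text{and}\qquad|F|_\pi^2\le\rho(s)+\frac3s\,\cW(F).
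\]
\end{lemma}

\begin{proof}
Let $\nu=e^{-U}$ be $\pi$ or $\tilde\pi_s$, with covariance $A$. For a smooth compactly supported vector field $w$, put $\bar w=\int w\,d\nu$ and $\delta w=\langle\nabla U,w\rangle-\operatorname{div}w$. Integration by parts gives
\[
\int\delta w\,d\nu=0,\qquad\int x\,\delta w\,d\nu=\bar w,\qquad\int(\delta w)^2d\nu=\int\big\{\tr((\nabla w)^2)+\langle\nabla^2U\,w,w\rangle\big\}d\nu.
\]
Projecting $\delta w$ on the linear functions yields
\begin{equation}\label{eq:cr}
\langle A^{-1}\bar w,\bar w\rangle\le\int\big\{|\nabla w|^2+\langle\nabla^2U\,w,w\rangle\big\}\,d\nu.
\end{equation}
As $\nabla^2U$ is bounded, a cutoff extends \eqref{eq:cr} to the columns of $F$.

For $\nu=\pi$ this gives $|\int F\,d\pi|^2\le\|\Sigma\|\,\cW(F)$. By Lemma \ref{lem:var}, $\|\Sigma\|\le T$ and $\Var_\pi F\le T\,\cW(F)$. The first inequality follows.

Now take $\nu=\tilde\pi_s$. Let $\bar F_s=\int F\,d\tilde\pi_s$, and let $\cW_s$ be the integral of $|\nabla F|^2+\tr(F^\top HF)$ against $\tilde\pi_s$. Then $E\cW_s=\cW(F)$ and $\Var_{\tilde\pi_s}F\le\cW_s/s$. Summing \eqref{eq:cr} over the columns gives
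\[
\tr(\bar F_s^\top A_s^{-1}\bar F_s)\le\cW_s+s\Var_{\tilde\pi_s}F+s|\bar F_s|^2\le2\cW_s+s|\bar F_s|^2.
\]
Let $\Pi$ project on the eigenvectors of $A_s$ with eigenvalue at least $1/(2s)$. Since $A_s\preceq I/s$, we have $A_s^{-1}-sI\succeq s(I-\Pi)$. Hence $|(I-\Pi)\bar F_s|^2\le2\cW_s/s$.

On the range of $\Pi$ we use $\|\bar F_s\|\le1$, which gives $|\Pi\bar F_s|^2\le\operatorname{rank}\Pi$ however $\Pi$ and $\bar F_s$ are aligned. Therefore
\[
\int|F|^2d\tilde\pi_s\le\operatorname{rank}\Pi+3\cW_s/s,
\]
and we take expectations.
\end{proof}

\subsection{Decay of the Jacobians}

Consider one stationary step $X\to z\to X'$, with Jacobian $J$. Let $\mathcal F$ be the set of measurable fields of symmetric matrices with $\|F\|\le1$. Define
\[
(\cS F)(X')=E[JF(X)J^\top\mid X'],\qquad(\cS^*F)(X)=E[J^\top F(X')J\mid X].
\]
These operators preserve $\mathcal F$, and they are mutually adjoint contractions for $|\cdot|_\pi$. Put $\cD(F)=|F|_\pi^2-|\cS F|_\pi^2$.

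\begin{lemma}\label{lem:diss}
For $F\in\mathcal F$ and $0<s\le1$,
\[
|F|_\pi^2\le78\,T\,\cD(F)\qquad\text{and}\qquad|F|_\pi^2\le\rho(s)+\frac{108}s\,\cD(F).
\]
\end{lemma}

\begin{proof}
Write $F$ for $F(X)$ and split $\cD=\cD(F)=\cD_1+\cD_2$, where
\[
\cD_1=E|F|^2-E|JFJ^\top|^2,\qquad\cD_2=E|JFJ^\top-\cS F(X')|^2.
\]
By \eqref{eq:gen},
\[
\cD_1\ge E|F|^2-E|JF|^2\ge\tfrac23E\tr(FHF),\qquad E[(I-J)^\top(I-J)\mid X]\preceq\tfrac43H.
\]
As $F$ is symmetric, $|F-JFJ^\top|\le2|(I-J)F|$. Hence $E|F-JFJ^\top|^2\le\frac{16}3E\tr(FHF)\le8\cD_1$.

Given $z$, the states $X$ and $X'$ are independent. Let $P$ act entrywise. Then \eqref{eq:dir} gives
\[
\mathcal E:=\langle F,(I-P)F\rangle_\pi\le E|F(X)-\cS F(X')|^2\le\big(\sqrt{8\cD_1}+\sqrt{\cD_2}\big)^2\le9\cD.
\]

We apply Lemma \ref{lem:weak} to $PF$, which is smooth and satisfies $\|PF\|\le1$. For an entry $f$ of $F$, we have $\nabla Pf(x)=\Cov(Y,\tilde f(Y)\mid x)$, with $\tilde f(y)=Ef(y+\xi)$. Since $\Cov(Y\mid x)\preceq I$, this gives $|\nabla Pf(x)|^2\le\Var(\tilde f(Y)\mid x)$. So the gradient is bounded, and
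\[
\int|\nabla PF|^2d\pi\le\langle F,(P-P^2)F\rangle_\pi\le\mathcal E.
\]
Because the spectrum of $P$ lies in $[0,1]$, we also have $|F-PF|_\pi^2\le\mathcal E$ and $|F|_\pi^2-|PF|_\pi^2\le2\mathcal E$. Using $H\preceq I$, we conclude that
\[
\cW(PF)\le\mathcal E+2E\tr(FHF)+2\mathcal E\le30\,\cD,\qquad|F|_\pi^2\le|PF|_\pi^2+18\,\cD.
\]
Lemma \ref{lem:weak} now gives both claims, as $T\ge1$ and $s\le1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:jac}]
Put $F_t=\cS^tI$ and $G_t=(\cS^*)^tI$. By the Markov property, $F_t(X_t)=E[J_{0,t}J_{0,t}^\top\mid X_t]$. Therefore
\begin{equation}\label{eq:split}
E|J_{0,2t}|^2=\langle\cS^{2t}I,I\rangle_\pi=\langle F_t,G_t\rangle_\pi\le|F_t|_\pi|G_t|_\pi.
\end{equation}
By definition, $\cD(F_t)=|F_t|_\pi^2-|F_{t+1}|_\pi^2$. For the adjoint sequence,
\[
2|G_{t+1}|_\pi^2=2\langle\cS G_{t+1},G_t\rangle_\pi\le|\cS G_{t+1}|_\pi^2+|G_t|_\pi^2,
\]
so $\cD(G_{t+1})\le|G_t|_\pi^2-|G_{t+1}|_\pi^2$. Let $y_t$ be either $|F_t|_\pi^2$ or $|G_t|_\pi^2$. It is nonincreasing, with $y_0=p$, and Lemma \ref{lem:diss} gives
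\begin{equation}\label{eq:rec}
y_{t+1}\le78\,T(y_t-y_{t+1}),\qquad y_{t+1}\le\rho(s)+\frac{108}s(y_t-y_{t+1})\quad(0<s\le1).
\end{equation}

The first inequality yields $y_t\le pe^{-t/(79T)}$. Since $|J_{0,t}|$ is nonincreasing in $t$, \eqref{eq:split} proves the exponential bound.

For the other bound, note that $\Omega$ is decreasing and $\Omega(t/a)\le a^3\Omega(t)$ for $a\ge1$. Also $\Omega(t)\ge p/t^3$ for $t\ge1$, because $\lambda_i\ge1$. By Lemma \ref{lem:count}, there is a universal $C_3$ such that $8\rho(864/t)\le C_3\Omega(t)$ for all $t$, and $y_t\le C_3\Omega(t)$ for $1\le t\le864$.

Suppose that $y_t\le C_3\Omega(t)$ for some $t\ge864$. Taking $s=864/t$ in \eqref{eq:rec} gives
\[
y_{t+1}\le\frac{8\rho(s)+ty_t}{t+8}\le C_3\,\frac{t+1}{t+8}\,\Omega(t)\le C_3\,\frac{(t+1)^4}{t^3(t+8)}\,\Omega(t+1)\le C_3\Omega(t+1).
\]
So $y_t\le C_3\Omega(t)$ for all $t\ge1$, and \eqref{eq:split} completes the proof.
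\end{proof}

Put
\[
\varepsilon_k=2\kappa Tp\,e^{-k/(160T)},\qquad\bar F_k(g)=\int F_k(x,g)\,\pi(dx),
\]
where $F_k(x,g)$ is again the average of Section \ref{sec:method}. Its derivative in $x$ has Euclidean norm at most that of the Jacobian of the first $k$ steps. Apply the Poincar\'e inequality of $\pi$ for fixed $g$, and then Proposition \ref{pro:jac}. If $x$ is independent of the IID inputs $g$ and its law is at most $\kappa\pi$, we obtain
\begin{equation}\label{eq:forget}
E|F_k(x,g)-\bar F_k(g)|^2\le\varepsilon_k.
\end{equation}

The same argument shows that two chains with such starting points and common inputs satisfy
\[
E|X_t-X_t'|^2\le4\varepsilon_t.
\]
Up to the universal factor, no coupling has a better exponential rate for all such starts. Indeed, start from $\pi$ and $(1+f)\pi$, with $f$ centered, Lipschitz and $|f|\le1$. Every coupling then satisfies $\langle f,P^tf\rangle_\pi\le\operatorname{Lip}(f)\,E|X_t-X_t'|$, and such $f$ span a dense subspace of the centered functions.

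\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:md}]
Let $g=(g_s)_{-k<s\le N}$, so that $\bar X_N=F_k(X_{-k},g)$ and $E[\bar X_N\mid g]=\bar F_k(g)$. By \eqref{eq:forget} with $\kappa=1$, $\bar F_k\to\bar X_N$ in $L^2$ as $k\to\infty$. So $\bar X_N$ is a function of the inputs. The ANOVA terms of $\bar F_k$ are exactly those terms of $\bar X_N$ that involve only $g$.

Let $\|\cdot\|_*$ be the nuclear norm. Split $J_{0,l}$ into two halves and use $\|AB\|_*\le|A|\,|B|$. By stationarity and Proposition \ref{pro:jac},
\[
E\|J_{0,l}\|_*\le E|J_{0,\lfloor l/2\rfloor}|^2\le C\,\Omega(l+1),\qquad l\ge0.
\]
For $s\le t\le t'$ we have $\tr(J_{s,t}^\top J_{s,t'})\le\|J_{s,t'}\|_*$, because $\|J_{s,t}\|\le1$. The derivative of $X_t$ in $g_s$ is $J_{s,t}\,\partial_g\phi(X_{s-1},g_s)$. Jensen's inequality and \eqref{eq:gen} therefore give
\begin{align*}
E|\nabla_g\bar F_k|^2
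&\le\frac2{N^2}\sum_{s\le N}E\Big|\sum_{t=\max(s,1)}^NJ_{s,t}\Big|^2\\
&\le\frac4{N^2}\sum_{t'=1}^N\sum_{s\le t'}\min(t'-s+1,N)\,E\|J_{s,t'}\|_*
\le\frac CN\sum_{l\ge1}\min(l,N)\,\Omega(l).
\end{align*}
For $\lambda\ge1$ we have $\sum_l\omega(\lambda/l)\le C\lambda$ and $\sum_ll\,\omega(\lambda/l)\le C\lambda^2$. With Lemma \ref{lem:var}, this yields
\begin{equation}\label{eq:key}
E|\nabla_g\bar F_k|^2\le C\sum_i\min\Big(\lambda_i,\frac{\lambda_i^2}N\Big)\le C\Var\bar X_N.
\end{equation}
Apply \eqref{eq:infl} and let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loss}]
Let $\mu_j=EF_{jk}(x,g)$, with $x\sim\pi_0$ and IID inputs. Then $EF^a=\mu_1$ by Lemma \ref{lem:array}, and $\mu_j\to\mu$ by \eqref{eq:forget}. Given $L=j$, the difference in step 7 has mean $\mu_{j+1}-\mu_j$. Since $\pi_0P^k\le\kappa\pi$, its second moment is at most $4\varepsilon_{jk}$. So $\mathrm{BC}^a$ is integrable with mean $\mu-\mu_1$, and $\hat\mu$ is unbiased. Given $L=j$, the correction costs at most $3j(k+N)$, which gives the cost bound.

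Assume \eqref{eq:k} and put $v=V_\infty/N$. As $V_\infty\ge p$, we have $\varepsilon_k\le\eta^2v$. We also have $e^{-k/(160T)}\le1/4$ and $2T\le\eta N$. Hence
\[
E|\mathrm{BC}^a|^2\le\frac4\eta\sum_{j\ge1}2^j\varepsilon_{jk}\le\frac{16\varepsilon_k}\eta\le16\eta v.
\]
The corrections are independent of each other and of the $F^a$. Let $v_Q/R$ be the variance of the average of $\bar F_k(g)$ over the array. In both (a) and (b) we have $\gamma\le e$. Applying Lemma \ref{lem:array} and \eqref{eq:forget} to $F_k-\bar F_k$ gives
\begin{equation}\label{eq:lossbound}
\Loss(\hat\mu)\le(1+6\eta)(1+\eta)\Big\{\big(\sqrt{v_Q/v}+2\eta\big)^2+16\eta\Big\}.
\end{equation}

For (b), averaging over cells commutes with the ANOVA projections, so $\sigma_u^2(\bar F_k^\circ)\le\sigma_u^2(\bar F_k)$. Lemma \ref{lem:array}, \eqref{eq:infl} and \eqref{eq:key} then give
\[
v_Q\le\Big(\frac C{\log b}+\frac e{q+1}\Big)E|\nabla_g\bar F_k|^2\le\frac{Cv}q.
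\]
Substituting in \eqref{eq:lossbound} proves (b).

For (a), we compute the part of $\bar F_k$ that is linear in $\xi_1,\dots,\xi_N$, with time indexed as in the previous proof. Let $\Gamma_l=\Cov(X_l,X_0)$, so that $0\preceq\Gamma_l\preceq(1-1/T)^l\Sigma$. Since $\xi_s=X_s-E[X_s\mid z]$ for the latent vector $z$ of that step, \eqref{eq:dir} gives $E[X_{s+l}\xi_s^\top]=\Gamma_l-\Gamma_{l+1}$. Thus $N\,E[\bar F_k\xi_s^\top]=\Sigma-\Gamma_{N-s+1}$. By Lemma \ref{lem:var},
\[
\sum_{s=1}^N\big|E[\bar F_k\xi_s^\top]\big|^2\ge\frac{N-2T}{N^2}\tr\Sigma^2\ge\frac{(1-\eta)v}4.
\]
The coordinates of the vectors $\xi_s-\xi_s^\circ$ are independent and centered, with variance at most $C/b$. As $\Var\bar F_k\le v$, Bessel's inequality gives
\[
\sum_s\big|E[\bar F_k(\xi_s-\xi_s^\circ)^\top]\big|^2\le Cv/b.
\]
Each coordinate of $\xi_s^\circ$ depends on one cell and has variance at most one. A second use of Bessel's inequality gives
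\[
\sum_{|u|=1}\sigma_u^2(\bar F_k^\circ)\ge\sum_s\big|E[\bar F_k(\xi_s^\circ)^\top]\big|^2\ge\Big(\frac{1-\eta}4-\frac C{\sqrt b}\Big)v.
\]
By Lemma \ref{lem:array}, $v_Q/v\le3/4+C(\eta+b^{-1/2})$. Now \eqref{eq:lossbound} proves (a).
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Bayesian probit regression and related models}

For binary responses $y_i$, let $\ell_i(z_i)$ be the indicator of $(2y_i-1)z_i>0$. Then \eqref{eq:update} is the sampler of Albert and Chib \cite{AC}, with truncated normals drawn by inversion. With $Q_0=0$, it is the sampler and update function of the probit experiments in \cite{DH}. Theorems \ref{thm:md} and \ref{thm:loss} hold for every design and response vector with a proper posterior. With a proper Gaussian prior this includes $p>n$, separable data and arbitrarily imbalanced data.

The elementary pathwise bound is $\|J_{0,t}\|\le\|K\|^{2t}$. It gives no decay for a flat prior, where $\|K\|=1$, and degenerates as a proper prior becomes diffuse. Proposition \ref{pro:jac} replaces the scale of the prior by the scales of the posterior.

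Inversion also covers interval-censored Gaussian regression with known variance, ordinal probit regression with fixed cut points, and Poisson or binomial regression with canonical link and an observation-level Gaussian effect of known variance.

\subsection{An arbitrary log-concave posterior}

Let $f$ be any log-concave density on $\R^p$, and let $h>0$. Take $Q_0=0$, $D=h^{-1/2}I$ and $\ell(z)=f(h^{1/2}z)$. Then $h^{1/2}z$ has density $f$, and $\beta$ has the same mean. The Gibbs sampler is the proximal sampler \cite{LST,CCSW}, and our norm is a multiple of the Euclidean norm. With the generator \eqref{eq:flow}, both theorems hold uniformly in $f$, $p$ and $h$. This includes logistic regression posteriors with Gaussian priors and uniform laws on convex bodies.

\section{Conclusions and discussions}\label{sec:conc}

For log-concave Gaussian data augmentation, the Gibbs estimate of the posterior mean is dominated by low-order interactions among its inputs, however many inputs there are and however slowly the chain mixes. QMC therefore gives a gain that does not vanish with the dimension, and the gain survives exact removal of the bias.

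There are several limitations. The constants in Theorem \ref{thm:md} and Theorem \ref{thm:loss}(b) are large, and so is the number $b^q$ of chains. These are worst-case guarantees: they do not account for the size of the gains in \cite{DH}, and they do not give a better power of the sample size. They concern total error in the norm of $M$, not each coordinate separately. The estimator uses arrays across chains, and we prove no error bound for the single-trajectory driving sequences of \cite{DH}. When $\ell$ is not a product, the generator \eqref{eq:flow} is an idealization whose numerical cost we do not count. Finally, the Gaussian step must have a fixed covariance. This excludes the P\'olya--Gamma sampler and linear regression with unknown variance, for which the question remains open.

\appendix
\section{Proof of Lemma \ref{lem:shell}}\label{app}

\emph{Part (i).} Both sides are continuous under convergence in the quadratic Wasserstein distance. Add a small Gaussian to $Y$, condition on a large ball, and recenter. We may thus assume that $Y$ has density $e^{-U}$ on a ball, where $U$ is convex and smooth with bounded derivatives.

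For such a law there is a smooth convex $\vartheta$ on $\R^p$ with the following properties \cite{K14}. The measure $\nu=e^{-\vartheta}$ is a probability, and $\nabla\vartheta$ is a diffeomorphism onto the open ball that carries $\nu$ to the law of $Y$. The Hessian $G=\nabla^2\vartheta$ is positive definite and bounded. The operator
\[
\cL f=\tr(G^{-1}\nabla^2f)-\langle\nabla U(\nabla\vartheta),\nabla f\rangle
\]
satisfies $\int h\,\cL f\,d\nu=-\int\langle G^{-1}\nabla f,\nabla h\rangle\,d\nu$ for smooth $f$ and smooth compactly supported $h$.

Integration by parts gives $E\langle Y,g(Y)\rangle=\int\tr(\nabla g(\nabla\vartheta)\,G)\,d\nu$ and $\int G\,d\nu=S$. So it suffices to prove $\int|G|^2d\nu\le2|S|^2$.

Differentiating $\log\det G=-\vartheta+U(\nabla\vartheta)$ twice gives
\[
\cL G=-G+G\,\nabla^2U(\nabla\vartheta)\,G+Q,\qquad Q_{ij}=\tr(G^{-1}\partial_iG\,G^{-1}\partial_jG).
\]
Put $\Gamma(f)=\langle G^{-1}\nabla f,\nabla f\rangle$ and $\Lambda=\sum_{i,j}\Gamma(G_{ij})$. In an eigenbasis of $G$, with eigenvalues $a_i$,
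\[
\tr(GQ)=\sum_{i,j,l}\frac{a_i}{a_ja_l}\,\vartheta_{ijl}^2\ge\sum_{i,j,l}\frac{\vartheta_{ijl}^2}{a_l}=\Lambda,
\]
by symmetrizing in $i$ and $j$. As $U$ is convex, it follows that
\begin{equation}\label{eq:boch}
\tfrac12\cL|G|^2\ge2\Lambda-|G|^2.
\end{equation}

To integrate this, fix a smooth nonincreasing $\chi$ equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. Put $\chi_j=\chi(\vartheta/j)$ and $\Psi(y)=\int_y^\infty\chi'^2$. Both $\chi_j$ and $\Psi(\vartheta/j)$ have compact support, and $\cL\vartheta=p-\langle\nabla U(\nabla\vartheta),\nabla\vartheta\rangle$ is bounded. Hence
\[
\int\Gamma(\chi_j)\,d\nu=\frac1j\int\Psi(\vartheta/j)\,\cL\vartheta\,d\nu\longrightarrow0.
\]
Multiply \eqref{eq:boch} by $\chi_j^2$ and integrate by parts. Since $\Gamma(|G|^2)\le4|G|^2\Lambda$ and $G$ is bounded,
\[
2\int\chi_j^2\Lambda\,d\nu\le\int|G|^2d\nu+o(1)\Big(\int\chi_j^2\Lambda\,d\nu\Big)^{1/2}.
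\]
Thus $2\int\Lambda\,d\nu\le\int|G|^2d\nu$. The Brascamp--Lieb inequality $\Var_\nu f\le\int\Gamma(f)\,d\nu$ \cite{BL}, applied to the entries of $G$, gives $\int|G|^2d\nu-|S|^2\le\int\Lambda\,d\nu$. Together these prove (i).

\emph{Part (ii).} We use the duality argument of \cite{BK}. Let $\Theta=E[Y_iYY^\top]$, and write $\Theta=BOB$ with $B=(\Theta^2)^{1/4}$ and $O$ symmetric and orthogonal. Let $Z$ be $BY$ plus an independent $\mathcal N(0,\epsilon I)$ vector. It has a smooth log-concave density $e^{-W}$ and covariance $S_\epsilon=B^2+\epsilon I$.

Put $L=\Delta-\langle\nabla W,\nabla\rangle$. For smooth compactly supported $h$, part (i) and Bochner's inequality $E|\nabla^2h(Z)|^2\le E(Lh(Z))^2$ give
\[
-E[\langle OZ,Z\rangle\,Lh(Z)]=2E\langle Z,O\nabla h(Z)\rangle\le\big(8\tr S_\epsilon^2\cdot E(Lh(Z))^2\big)^{1/2}.
\]
The functions $Lh$ are dense among the centered square integrable functions \cite{CFM}. So $\Var\langle OZ,Z\rangle\le8\tr S_\epsilon^2$, and letting $\epsilon\to0$ gives $\Var\langle\Theta Y,Y\rangle\le8|\Theta|^2$. Finally,
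\[
|\Theta|^2=E[Y_i\langle\Theta Y,Y\rangle]\le\sqrt8\,|\Theta|,
\]
which is (ii). \qed

\end{document}
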